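\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\Vs}{\mathcal{V}^{\mathrm{st}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}

\begin{document}

\title{Neutral Increments and the Shapley-Shubik Index\\ for Interval Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shapley-Shubik index $\Psi$ for decisions in $[0,1]$ has two axiomatizations, both
due to Kurz, Moyouwou, and Touyem. Each postulates that power is governed by the
integrals occurring in the formula for $\Psi$. We study a different requirement,
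neutrality of increments: the effect of a change of the voting rule depends neither on
the initial rule nor on the labels of the intermediate approval levels. For $n\ge 2$
players and all interval simple games, with no continuity axiom, we determine the
positive, efficient, and symmetric indices with the null player property that satisfy it.
They form a polytope with $\frac{1}{n+1}\binom{2n}{n}$ vertices, indexed by Dyck words,
and $\Psi$ is singled out among them by its value in one game. A variant of this
characterization contains both earlier axiomatizations as special cases. For $n\ge 3$ we
also show that the first of the two earlier axiom systems does not determine the index
of a certain weighted threshold game.

\medskip
\noindent\textit{Math. Subj. Class.}: 91A12, 91B12.\qquad
\textit{JEL Class.}: C71, D71.
\end{abstract}

\section{Introduction}

Suppose that the members of a committee vote and that a fixed rule turns their votes into
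a decision. A power index tells, from the rule alone, how influence is distributed among
the members. For yes-no decisions a standard choice is the Shapley-Shubik index
\cite{SS54}, which Dubey \cite{Dub75} characterized by efficiency, symmetry, the null
player property, and the transfer property.

Many committees have more than two options. Finitely many ordered levels are modeled by
$(j,k)$ simple games \cite{FZ03}, to which the index was extended in \cite{Fre05}. If the
votes and the outcome are real numbers, say a rate or a budget share, one arrives at
interval simple games and at the index $\Psi$ of Kurz \cite{Kur14}. Kurz, Moyouwou, and
Touyem \cite{KMT19} observed that Dubey's axioms do not determine $\Psi$. Their main
theorem characterizes it, for $n\ge3$ players and approximable games, by efficiency, the
null player property, homogeneous increments sharing (HIS), and a continuity axiom (D).
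In \cite{KMT21} the same authors covered all interval simple games, using efficiency,
symmetry, the null player property, and average convexity (AC). Both (HIS) and (AC)
contain much of the formula for $\Psi$. They prescribe that only the swings of coalitions
from unanimous rejection to unanimous approval count, and that these swings enter
linearly through their integrals.

Here we drop this prescription. Our axiom, neutrality of increments (NI), says that a
change of the rule has the same effect whichever rule it is applied to, and that the
effect persists if the intermediate levels of one player are relabeled in a measure
preserving way. It follows from (AC), and on step games it follows from (HIS). For
$n\ge2$ we prove the following.
\begin{itemize}
\item On all interval simple games, the positive, efficient, symmetric indices with the
null player property and (NI) are exactly the convex combinations of
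$\frac1{n+1}\binom{2n}{n}$ explicit indices (Theorem~\ref{thm_family}). In particular,
the dependence on boundary values only, whose explanation was asked for in
\cite[Section~5]{KMT19}, is a consequence of these axioms (Corollary~\ref{cor_boundary}).
\item Among these indices, $\Psi$ is the only one that gives $\frac5{12}$ to player~1 in
the game $x_1x_2^2$ (Corollary~\ref{cor_one_game}).
\item Theorem~\ref{thm_psi} also characterizes $\Psi$ without positivity. It implies both
earlier axiomatizations, and the conditions that take the place of (AC), or of (HIS) on
step games, are strictly weaker than these axioms (Proposition~\ref{prop_compare}).
\end{itemize}
For $n\ge3$ we show in addition that approximability cannot be removed from the theorem
of \cite{KMT19}, even if positivity, anonymity, and transfer are added
(Proposition~\ref{prop_counter}).

Our proofs use two known ideas. The first is to describe additive values by flows and
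paths, as in Weber \cite{Web88} for TU games and in Wang \cite{Wan99} and Moulin and
Vohra \cite{MV03} for discrete cost sharing. Marginal contributions along paths are also
standard for multichoice and bicooperative games \cite{BFJL08,GX07}. The second is that
invariance under measure preserving maps characterizes the integral, see Kwapie\'n
\cite{Kwa84}. Since only monotone functions are available to us, we argue directly with
the transfer operator of the doubling map, whose smoothing effect is classical
\cite{LY73}.

Section~\ref{sec_prelim} fixes the notation and states the earlier results.
Section~\ref{sec_family} introduces the family of indices. The characterizations are
proved in Section~\ref{sec_axiom} and compared with the earlier ones in
Subsection~\ref{subsec_compare}. Section~\ref{sec_conclusion} lists open problems, and
the appendix works out the case of three players.

\section{Preliminaries}\label{sec_prelim}

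Throughout, $N=\{1,\dots,n\}$ with $n\ge2$, and $s=|S|$ for $S\subseteq N$. The
restrictions of a vector $x$ to $S$ and to $N\setminus S$ are $x_S$ and $x_{-S}$.
Monotone means weakly increasing in each coordinate, and $\|\cdot\|$ is the supremum norm.

\subsection{Committee decisions}

An \emph{interval simple game}, or just a \emph{game}, is a monotone map
$v\colon[0,1]^n\to[0,1]$ with $v(\zero)=0$ and $v(\one)=1$. Numbers
$0=\alpha_0<\dots<\alpha_h=1$ divide $[0,1]$ into points and open intervals, whose
$n$-fold products are called \emph{cells}. A \emph{step function} is constant on the
cells of some such division. We write $\V$ for the set of all games and $\Vs$ for the set
of \emph{step games}, the games that are step functions. The letter $\G$ stands for
either of these two convex sets.

Let $Y=\{0,*,1\}^n$, ordered coordinatewise by $0<*<1$. The \emph{type} of a profile
$x\in[0,1]^n$ arises by writing $*$ for every coordinate in $(0,1)$. The profiles of type
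$y$ form a relatively open \emph{face} $F_y$ of the cube. A profile or a type is
\emph{polarized} if it has both an entry $0$ and an entry $1$.

Bounded monotone functions on a box are Riemann integrable, so a game $v$ has a mean
value $\bar v(y)$ on each face $F_y$. We identify functions on $Y$ with functions on the
cube that are constant on each face. Then $\bar v$ is a step game. Further games of this
kind are
\[
 u_y(y')=\begin{cases}1&\text{if }y'\ge y,\\0&\text{otherwise}\end{cases}
 \quad(y\in Y\setminus\{\zero\}),\qquad
 r(x)=\frac12+\frac{|\{i:x_i=1\}|-|\{i:x_i=0\}|}{2n}.
\]
The $u_y$ are three-level versions of the point-veto games of \cite{KMT21}. Together with
the constant function $1$ they form a basis of $\mathbb{R}^Y$.

Call a bounded function $g$ on $[0,1]^n$ \emph{admissible} if it is monotone on each
face, vanishes at $\zero$ and $\one$, and, in the case $\G=\Vs$, is a step function. If
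$x\le x'$ lie in different faces, then $r(x')-r(x)\ge\frac1{2n}$. Hence
\begin{equation}\label{eq_room}
 r+g\in\G\qquad\text{for every admissible $g$ with }\|g\|\le\tfrac1{4n}.
\end{equation}

\subsection{Power indices}

A \emph{power index} on $\G$ is a map $\Phi\colon\G\to\mathbb{R}^n$. Player $i$ is
\emph{null} in $v$ if $v$ does not depend on $x_i$. Two players are \emph{symmetric} in
$v$ if exchanging their votes never alters the outcome. We use the following properties,
each required for all games in $\G$.
\begin{itemize}
\item[(E)] Efficiency: $\sum_i\Phi_i(v)=1$.
\item[(P)] Positivity: $\Phi(v)\ge\zero$ and $\Phi(v)\ne\zero$.
\item[(NP)] Null player property: $\Phi_i(v)=0$ if $i$ is null in $v$.
\item[(S)] Symmetry: $\Phi_i(v)=\Phi_j(v)$ if $i$ and $j$ are symmetric in $v$.
\item[(A)] Anonymity: permuting the players permutes the entries of $\Phi$ accordingly.
\item[(T)] Transfer: $\Phi(u)+\Phi(v)=\Phi(\max\{u,v\})+\Phi(\min\{u,v\})$.
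\end{itemize}
An index is \emph{bounded} if its range is bounded. This follows from (E) and (P).

\subsection{The index $\Psi$ and its known axiomatizations}\label{subsec_known}

Write $(\one_S,*)$ and $(\zero_S,*)$ for the types with entries $1$, respectively $0$, on
$S$ and $*$ elsewhere. Put $C(v,S)=\bar v(\one_S,*)-\bar v(\zero_S,*)$ and
$p_s=\frac{(s-1)!(n-s)!}{n!}$. By \cite[Proposition~6]{KMT19}, Kurz's index is
\begin{equation}\label{eq_psi}
 \Psi_i(v)=\sum_{i\in S\subseteq N}p_s\,\bigl[C(v,S)-C(v,S\setminus\{i\})\bigr].
\end{equation}

The \emph{potential influence} of $S$ is the function
$\Delta v(S,x_{-S})=v(\one_S,x_{-S})-v(\zero_S,x_{-S})$ on $(0,1)^{N\setminus S}$. Its
integral is $C(v,S)$. Let $\emptyset\ne S\ne N$, let $\varepsilon>0$, and let
$D\subseteq[0,1]^{N\setminus S}$ be a closed, possibly degenerate, box. A game $v$ is a
\emph{local increment} of $u$ with data $(S,\varepsilon,D)$ if
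$\Delta v(S,\cdot)-\Delta u(S,\cdot)$ equals $\varepsilon$ in the interior of $D$ and $0$
outside $D$, while all other potential influences agree. Axiom (HIS) asks for constants
$\lambda(S)$ and $\gamma(S)$ such that every local increment changes $\Phi_i$ by
$\lambda(S)\varepsilon\operatorname{vol}(D)$ if $i\in S$ and by
$-\gamma(S)\varepsilon\operatorname{vol}(D)$ if $i\notin S$.\footnote{In \cite{KMT19}
there are also two clauses on symmetric increments, for $S=\emptyset$ and $S=N$. We do not
need them to recover the theorem of that paper, and (HIS) always means the version stated
here.}

Axiom (D) asks that $\Phi(v^h)\to\Phi(v)$ for every \emph{approximation sequence} $(v^h)$
of $v$, and $v$ is \emph{approximable} if it has one. Of the definition in \cite{KMT19} we
only use that such a sequence consists of step games and converges uniformly to $v$.
Axiom (AC) asks that $\Phi(v)$ be an affine function of the TU game $C(v,\cdot)$. The two
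known results read as follows.
\begin{itemize}
\item[(K1)] \cite[Theorem~2]{KMT19} For $n\ge3$, an index on $\V$ with (E), (NP), (HIS),
and (D) agrees with $\Psi$ on all approximable games.
\item[(K2)] \cite[Section~6]{KMT21} An index on $\V$ with (E), (S), (NP), and (AC) equals
$\Psi$.
\end{itemize}
Neither is used in our proofs.

\section{A family of Shapley-Shubik like indices}\label{sec_family}

We turn $Y$ into a directed graph. If $y_i\ne1$, there is an \emph{arc} $(y,i)$ of player
$i$ from $y$ to the type $y^{+i}$ in which $y_i$ is raised by one level. The arc is of
\emph{kind} $\la$ if $y_i=0$ and of kind $\lb$ if $y_i=*$. A \emph{unit flow} is a real
function $f$ on the arcs for which inflow minus outflow is $1$ at $\one$, $-1$ at $\zero$,
and $0$ at all other vertices. It defines the index
\begin{equation}\label{eq_flow}
 \Phi^f_i(v)=\sum_{y\in Y,\ y_i\ne1}f(y,i)\,\bigl[\bar v(y^{+i})-\bar v(y)\bigr].
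\end{equation}

A path from $\zero$ to $\one$ has $2n$ arcs. Their kinds spell a \emph{Dyck word}: each
letter occurs $n$ times, and no prefix has more letters $\lb$ than $\la$. Every Dyck word
arises in this way, and their number is the Catalan number $\frac1{n+1}\binom{2n}{n}$.

The permutations of $N$ act on the arcs. Two arcs lie in the same orbit if and only if
they are of the same kind and their tails have the same numbers of entries $0$, $*$, and
$1$. After $k$ letters $\la$ and $l$ letters $\lb$ these numbers are $n-k$, $k-l$, and
$l$. So the word $w$ of a path determines the orbits $O_1(w),\dots,O_{2n}(w)$ of its arcs.
These orbits are distinct, and the set of them determines $w$.

\begin{definition}
For a Dyck word $w$ let $f^w$ be equal to $1/|O_t(w)|$ on $O_t(w)$, for $1\le t\le2n$,
and to $0$ on all other arcs. We set $\Psi^w=\Phi^{f^w}$.
\end{definition}

Averaging the incidence vector of any path with word $w$ over all permutations of $N$
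gives $f^w$. Thus $f^w$ is a nonnegative unit flow that is invariant under permutations.

The index $\Psi^w$ describes a roll call in which everybody is called twice. Each player
$i$ draws an opinion $X_i$ uniformly and independently from $(0,1)$, and all votes start
at $0$. The word is read from left to right. At a letter $\la$, a uniformly chosen player
with vote $0$ raises it to her opinion. At a letter $\lb$, a uniformly chosen player with
an intermediate vote raises it to $1$. The expected increase of the outcome caused by
player $i$ is $\Psi^w_i(v)$. For $w=(\la\lb)^n$ this is the Shapley value of the TU game
$S\mapsto v(\one_S,\zero_{-S})$.

\begin{proposition}\label{prop_basic}
Every $\Phi^f$ satisfies (E), (NP), (T), and (D). Every $\Psi^w$ also satisfies (P), (A),
and (S). Moreover, $\Psi^{\la^n\lb^n}=\Psi$.
\end{proposition}
\begin{proof}
Summing (\ref{eq_flow}) over $i$ gives $\bar v(\one)-\bar v(\zero)=1$. If $i$ is null,
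then $\bar v$ does not depend on $y_i$, so $\Phi_i^f(v)=0$. The expression
(\ref{eq_flow}) is linear in $v$ and continuous under uniform convergence, which gives (T)
and (D). Since $f^w$ is nonnegative and invariant, $\Psi^w$ satisfies (P), (A), and (S).

The orbits of $\la^n\lb^n$ consist of the arcs
$(\zero_S,*)\to(\zero_{S\setminus\{i\}},*)$ and
$(\one_{S\setminus\{i\}},*)\to(\one_S,*)$ with $i\in S$. Each of these arcs lies in an
orbit of size $s\binom ns=1/p_s$, so (\ref{eq_flow}) becomes (\ref{eq_psi}).
\end{proof}

\section{Axiomatizations of the family and of $\Psi$}\label{sec_axiom}

We first introduce the new axiom and show that it reduces every game to its $3^n$ face
means. The remaining arguments take place in the finite graph on $Y$.

\subsection{Neutrality of increments}

A \emph{relabeling} is a Lebesgue measure preserving map $\theta\colon[0,1]\to[0,1]$ that
fixes $0$ and $1$, maps $(0,1)$ into itself, and is affine and increasing on each piece of
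a partition of $[0,1]$ into finitely many intervals. Single points count as intervals, and
$\theta$ need not be injective. For $k\in N$ put
$(R_{k,\theta}\,g)(x)=g(\theta(x_k),x_{-k})$.

\begin{definition}
An index $\Phi$ on $\G$ satisfies \emph{neutrality of increments} (NI) if, for all
$u,v,u',v'\in\G$, all $k\in N$, and all relabelings $\theta$,
\[
 v'-u'=R_{k,\theta}(v-u)\quad\Longrightarrow\quad\Phi(v')-\Phi(u')=\Phi(v)-\Phi(u).
\]
\end{definition}

For $\theta=\mathrm{id}$ this says that the effect of an increment does not depend on the
game to which it is added. The other relabelings say that no intermediate level is
distinguished. The axiom leaves open which increments matter, who gains from them, and by
how much. Our uniqueness proofs use it only for the identity and for the three maps in
(\ref{eq_theta}) below. Relabelings preserve all face means, so every $\Phi^f$ satisfies
(NI).

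\begin{lemma}\label{lem_reduction}
Let $\Phi$ be a bounded index on $\G$ with (NI). Then $\Phi$ extends to a linear map on
the span of $\G$, and $\Phi(v)=\Phi(\bar v)$ for all $v\in\G$.
\end{lemma}
\begin{proof}
\emph{Step 1: linearity.} Let $m$ be the midpoint of $u,v\in\G$. Then $v-m=m-u$, so (NI)
gives $\Phi(m)=\frac12(\Phi(u)+\Phi(v))$. Therefore the bounded function
$h(t)=\Phi((1-t)u+tv)-(1-t)\Phi(u)-t\Phi(v)$ on $[0,1]$ satisfies $h(t)=\frac12h(2t)$ for
$t\le\frac12$ and $h(t)=\frac12h(2t-1)$ for $t\ge\frac12$. Taking suprema shows $h=0$, so
$\Phi$ is affine on $\G$. As $\G$ lies in the hyperplane $v(\one)=1$, the map $\Phi$ has a
unique linear extension to the span of $\G$, which we also call $\Phi$. By (\ref{eq_room})
the span contains every admissible $g$, and
\begin{equation}\label{eq_bound}
 \|\Phi(g)\|\le K\|g\|\qquad\text{for admissible $g$, where }
 K=8n\sup_{v\in\G}\|\Phi(v)\|.
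\end{equation}

\emph{Step 2: invariance.} Let $v\in\G$, $k\in N$, and let $\theta$ be a relabeling with
pieces $I_0,\dots,I_q$, numbered from left to right. Put $\kappa(x)=l$ if $x_k\in I_l$.
The function $R_{k,\theta}v+\kappa$ is monotone. Indeed, if $x\le x'$, then either $x_k$
and $x_k'$ lie in the same piece, on which $\theta$ is increasing, or
$\kappa(x')\ge\kappa(x)+1$. Hence
\[
 v'=\frac{R_{k,\theta}v+\kappa}{q+1},\qquad v''=\frac{v+\kappa}{q+1},\qquad
 u'=\frac{u_{\one}+\kappa}{q+1}
\]
belong to $\G$. Since $R_{k,\theta}u_\one=u_\one$, we have $v'-u'=R_{k,\theta}(v''-u')$,
and (NI) yields $\Phi(v')=\Phi(v'')$. Thus $R_{k,\theta}v=v+(q+1)(v'-v'')$ lies in the
span of $\G$, and
\begin{equation}\label{eq_inv}
 \Phi(R_{k,\theta}v)=\Phi(v).
\end{equation}

\emph{Step 3: averaging.} Define three relabelings on $(0,1)\setminus\{\frac12\}$ by
\begin{equation}\label{eq_theta}
 \theta_1(t)=t,\qquad\theta_2(t)=\bigl(t+\tfrac12\bigr)\bmod1,\qquad\theta_3(t)=2t\bmod1,
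\end{equation}
and give them the values $\frac14$, $\frac34$, and $\frac12$ at $t=\frac12$. Then
$\{\theta_1(t),\theta_2(t)\}=\{\frac{\theta_3(t)}2,\frac{\theta_3(t)+1}2\}$ for all
$t\in(0,1)$. Put
\[
 (P_kv)(x)=\begin{cases}
 \frac12\,v\bigl(\frac{x_k}2,x_{-k}\bigr)+\frac12\,v\bigl(\frac{x_k+1}2,x_{-k}\bigr)
 &\text{if }0<x_k<1,\\[2pt]
 v(x)&\text{if }x_k\in\{0,1\}.\end{cases}
\]
This is the average of two functions that arise from $v$ by a monotone substitution in
coordinate $k$ fixing $0$ and $1$. Both substitutions are piecewise affine, so
$P_kv\in\G$. By construction,
\[
 R_{k,\theta_1}v+R_{k,\theta_2}v=2R_{k,\theta_3}(P_kv).
\]
Applying (\ref{eq_inv}) to $v$ and to $P_kv$ gives $\Phi(P_kv)=\Phi(v)$. So the games
$v_m=(P_1\cdots P_n)^mv$ satisfy $\Phi(v_m)=\Phi(v)$ for all $m\ge1$.

\emph{Step 4: the limit.} Identify a face of dimension $d\ge1$ with $(0,1)^d$ and let
$L=2^m$. On this face,
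\[
 v_m(x)=L^{-d}\sum_{e\in\{0,\dots,L-1\}^d}v\Bigl(\frac{x+e}{L}\Bigr),
\]
so $v_m$ and $v$ have the same mean on it. Let $x,x'\in(0,1)^d$. If no entry of $e$ equals
$L-1$, the summand for $x$ and $e$ is at most the summand for $x'$ and $e+\one$. There are
at most $dL^{d-1}$ other summands, each at most $1$. Hence $v_m(x)\le v_m(x')+d/L$, and so
$\|v_m-\bar v\|\le n2^{-m}$. Since $\bar v$ is constant on faces, $v_m-\bar v$ is
admissible. Now (\ref{eq_bound}) gives
\[
 \|\Phi(v)-\Phi(\bar v)\|=\|\Phi(v_m-\bar v)\|\le Kn2^{-m}
\]
for every $m$, which proves the claim.
\end{proof}

The next lemma adapts the flow representation of \cite{MV03,Wan99,Web88} to our domain.

\begin{lemma}\label{lem_flow}
Let $\Phi$ be a bounded index on $\G$ with (E), (NP), and (NI). Then $\Phi=\Phi^f$ for a
unique unit flow $f$, which depends affinely on $\Phi$. If $\Phi$ satisfies (P), then
$f\ge0$.
\end{lemma}
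\begin{proof}
By Lemma~\ref{lem_reduction}, $\Phi$ is linear on the span of the games $u_y$. Extend it
to $\mathbb{R}^Y$ by mapping the constants to $\zero$, and let $c_i(y)$ be the value of
$\Phi_i$ at the indicator function of $y$. The same lemma gives
\begin{equation}\label{eq_coeff}
 \Phi_i(v)=\sum_{y\in Y}c_i(y)\,\bar v(y)\qquad(v\in\G).
\end{equation}
The functions on $Y$ that do not depend on the $i$th coordinate are spanned by the
constants and the $u_y$ with $y_i=0$. By (NP), $\Phi_i$ vanishes on them, so
$c_i(0,y_{-i})+c_i(*,y_{-i})+c_i(1,y_{-i})=0$. Define
\begin{equation}\label{eq_deff}
 f(y,i)=-c_i(y)\ \text{ if }y_i=0,\qquad f(y,i)=c_i(y^{+i})\ \text{ if }y_i=*.
\end{equation}
Counting missing arcs as zero, we obtain
\begin{equation}\label{eq_inout}
 c_i(y)=f(\text{arc of $i$ entering }y)-f(\text{arc of $i$ leaving }y),
\end{equation}
and (\ref{eq_coeff}) turns into (\ref{eq_flow}). By (E), the identity
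$\sum_i\Phi_i(g)=g(\one)-g(\zero)$ holds on our basis of $\mathbb{R}^Y$, and hence for
the indicator functions. In view of (\ref{eq_inout}) this says that $f$ is a unit flow.

For an arc $(y,i)$ let $t^{y,i}$ be the indicator function of
\[
 \{y'\in Y:\ y'_{-i}\ge y_{-i},\ y'_{-i}\ne y_{-i}\}\ \cup\
 \{y'\in Y:\ y'_{-i}=y_{-i},\ y'_i>y_i\}.
\]
This set is upward closed, contains $\one$, and does not contain $\zero$, so $t^{y,i}$ is
a step game. The only arc of player $i$ along which it changes is $(y,i)$. Thus every flow
$f$ with $\Phi=\Phi^f$ satisfies
\begin{equation}\label{eq_test}
 f(y,i)=\Phi_i(t^{y,i}),
\end{equation}
which proves the remaining statements.
\end{proof}

\subsection{A characterization of the family}

Symmetry compares players within one game only. In the presence of the other axioms it
nevertheless forces anonymity.

\begin{lemma}\label{lem_sym}
If $\Phi^f$ satisfies (S) on $\G$, then the unit flow $f$ is invariant under all
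permutations of $N$.
\end{lemma}
\begin{proof}
Let $y\ne\zero$. Players with the same entry $\ell$ in $y$ are symmetric in $u_y$, so they
have a common power $\varphi_\ell(y)$ in this game. Let $y'$ arise from $y$ by exchanging
two entries $y_i\ne y_j$, and put $d_\ell=\varphi_\ell(y)-\varphi_\ell(y')$ for each level
$\ell$ occurring in $y$. Players $i$ and $j$ are symmetric in $\frac12(u_y+u_{y'})$, so
\[
 \varphi_{y_i}(y)+\varphi_{y_j}(y')=\varphi_{y_j}(y)+\varphi_{y_i}(y'),
 \qquad\text{that is,}\qquad d_{y_i}=d_{y_j}.
\]
By (NP) we have $d_0=0$ if the level $0$ occurs, and by (E) we have
$\sum_{k\in N}d_{y_k}=0$. If $0\in\{y_i,y_j\}$, then $d_{y_i}=d_{y_j}=0$, and the sum
forces $d_\ell=0$ for the third level if it occurs. Otherwise $d_*=d_1$, and the sum forces
both to vanish.

Transpositions generate all permutations, so $\Phi^f$ is anonymous on the games $u_y$. By
linearity it is anonymous on the games $t^{y,i}$, and (\ref{eq_test}) gives the claim.
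\end{proof}

\begin{theorem}\label{thm_family}
Let $n\ge2$ and $\G\in\{\V,\Vs\}$. A power index on $\G$ satisfies (E), (S), (NP), (P),
and (NI) if and only if it is a convex combination of the indices $\Psi^w$, where $w$ runs
through the Dyck words of length $2n$. These $\frac1{n+1}\binom{2n}n$ indices are
distinct, and each is a vertex of their convex hull.
\end{theorem}
\begin{proof}
Each $\Psi^w$ satisfies the five axioms, and so do convex combinations. Conversely, let
$\Phi$ satisfy them. By Lemmas~\ref{lem_flow} and~\ref{lem_sym}, $\Phi=\Phi^f$ for a
nonnegative invariant unit flow $f$. The graph is acyclic, so by flow decomposition $f$ is
a convex combination of incidence vectors of paths from $\zero$ to $\one$. Average this
representation over all permutations of $N$. This leaves $f$ unchanged and turns a path
with word $w$ into $f^w$. Hence $\Phi$ is a convex combination of the $\Psi^w$.

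Finally, assign to $\Phi^f$ the vector of the total flows on the orbits of arcs. By
Lemma~\ref{lem_flow} this map is well defined and affine. It sends the $\Psi^w$ to
distinct $0/1$ vectors, and no $0/1$ vector is a convex combination of other ones.
\end{proof}

\begin{corollary}\label{cor_boundary}
An index on $\V$ with (E), (S), (NP), (P), and (NI) satisfies (A), (T), and (D). It takes
the same value at any two games that agree on the boundary of $[0,1]^n$.
\end{corollary}
\begin{proof}
The first statement follows from Theorem~\ref{thm_family} and
Proposition~\ref{prop_basic}. By (\ref{eq_inout}), the coefficients $c_i(*,\dots,*)$ of an
invariant unit flow are equal and sum to zero. So they vanish.
\end{proof}

\subsection{A characterization of $\Psi$}

For $i\ne j$ let $z^{ij}(x)=1$ if $x_i=1$ and $x_j>0$, and $z^{ij}(x)=0$ otherwise. A
discrete version of this game appears in \cite[Proposition~3.3]{KMT21}. Player $i$ decides
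alone, except that $j$ can answer her full approval by a total rejection. We consider
three further conditions.
\begin{itemize}
\item[(EV)] An extreme veto has no power: $\Phi_j(z^{ij})=0$ for all $i\ne j$.
\item[(PI)] Polarized profiles are irrelevant: $\Phi(u)=\Phi(v)$ if $u$ and $v$ differ only
at polarized profiles.
\item[(ES)] Equal sharing: if $v-u$ is a multiple of the indicator function of a face
$F_y$ and $y_i=y_j$, then $\Phi_i(v)-\Phi_i(u)=\Phi_j(v)-\Phi_j(u)$.
\end{itemize}
The last one is modeled on the symmetric gain-loss axiom of \cite{LV01}. We include it
because (K1) does not assume symmetry. By (\ref{eq_inout}), every $\Psi^w$ satisfies (ES).

\begin{theorem}\label{thm_psi}
Let $n\ge2$ and $\G\in\{\V,\Vs\}$, and let $\Phi$ be a power index on $\G$ with (E), (NP),
and (NI). Assume that $\Phi$ satisfies (S), or that $n\ge3$ and $\Phi$ satisfies (ES). Then
the following are equivalent:
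\begin{enumerate}
\item[(a)] $\Phi=\Psi$ on $\G$;
\item[(b)] $\Phi$ satisfies (P) and (EV);
\item[(c)] $\Phi$ is bounded and satisfies (PI).
\end{enumerate}
\end{theorem}
\begin{proof}
The index $\Psi$ is positive and bounded, and it satisfies (PI) by (\ref{eq_psi}). The
game $z^{ij}$ differs only at polarized profiles from the indicator function of
$\{x_i=1\}$, in which $j$ is null. So (a) implies (b) and (c).

Now assume (b) or (c). In both cases $\Phi$ is bounded, so $\Phi=\Phi^f$ by
Lemma~\ref{lem_flow}. We claim that $f$ vanishes on every arc with a polarized end.

Under (b), write $f\ge0$ as a convex combination of paths with positive weights. Suppose
that one of them visits a type $y$ with $y_i=1$ and $y_j=0$. Later on this path, $j$ moves
from $0$ to $*$, and $z^{ij}$ increases by $1$ along that arc. All terms in
(\ref{eq_flow}) are nonnegative, so $\Phi_j(z^{ij})>0$, contrary to (EV).

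Under (c), let $y$ be polarized and raise $r$ by $\frac1{4n}$ on $F_y$. By
(\ref{eq_room}), (\ref{eq_coeff}), and (PI) we get $c_i(y)=0$ for all $i$. If an arc of
kind $\la$ has a polarized end, then its tail is polarized. If an arc of kind $\lb$ has a
polarized end, then its head is polarized. So (\ref{eq_deff}) proves the claim.

The remaining arcs are those of the two cubes $\{0,*\}^n$ and $\{*,1\}^n$. Fix one of
them, and identify a vertex with the set $S$ of players at the higher of its two levels.
The $1/p_s$ arcs whose head has $s$ elements form \emph{layer} $s$. They are the only arcs
that can carry flow between two consecutive ranks of $Y$, so their total flow is $1$. It
suffices to show that $f=p_s$ on layer $s$, since then $f=f^{\la^n\lb^n}$.

If (S) holds, this follows from Lemma~\ref{lem_sym}. So let $n\ge3$, assume (ES), and
consider a vertex $y$ of the cube whose set $S$ is nonempty and proper. The arcs at $y$
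that do not belong to the cube have a polarized end. Hence, by (\ref{eq_inout}), $c_i(y)$
is the flow on the entering arc of $i$ if $i\in S$, and minus the flow on the leaving arc
of $i$ if $i\notin S$. Raise $r$ by $\frac1{4n}$ on $F_y$. Then (ES) shows that the $s$
entering arcs carry a common flow $\alpha$ and the $n-s$ leaving arcs a common flow
$\beta$. We have $s\alpha=(n-s)\beta$ and $sp_s=(n-s)p_{s+1}$, so
$\alpha/p_s=\beta/p_{s+1}$.

Thus the ratio $f/f^{\la^n\lb^n}$ is the same on all arcs of the cube at $y$. For $n\ge3$
the nonempty proper subsets of $N$ induce a connected subgraph of the undirected cube, and
every arc has an end among them. So the ratio is constant on the cube. It equals $1$
because each layer has total flow $1$.
\end{proof}

In the symmetric case a single number identifies $\Psi$. We use the game by which
\cite{KMT19} showed that Dubey's axioms are insufficient.

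\begin{corollary}\label{cor_one_game}
Let $n\ge2$, let $\Phi$ be an index on $\V$ with (E), (S), (NP), (P), and (NI), and let
$v(x)=x_1x_2^2$. Then $\Phi_1(v)\ge\frac5{12}$, with equality if and only if $\Phi=\Psi$
on all of $\V$.
\end{corollary}
\begin{proof}
By anonymity, $\beta=\Phi_j(z^{ij})\ge0$ does not depend on $i\ne j$, and
$\Phi_i(z^{ij})=1-\beta$ by (E) and (NP). Let $\chi_i$ and $\zeta_i$ be the indicator
functions of $\{x_i>0\}$ and $\{x_i=1\}$. Then
\[
 \bar v=\bigl(\tfrac12\chi_1+\tfrac12\zeta_1\bigr)\bigl(\tfrac13\chi_2+\tfrac23\zeta_2\bigr)
 =\tfrac16\chi_1\chi_2+\tfrac13\zeta_1\zeta_2+\tfrac16z^{12}+\tfrac13z^{21}.
\]
Player~1 has power $\frac12$ in the first two games on the right. By
Lemma~\ref{lem_reduction},
\begin{equation}\label{eq_beta}
 \Phi_1(v)=\tfrac1{12}+\tfrac16+\tfrac16(1-\beta)+\tfrac13\beta=\tfrac5{12}+\tfrac\beta6.
\end{equation}
By Theorem~\ref{thm_psi}, $\beta=0$ if and only if $\Phi=\Psi$.
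\end{proof}

The axioms (E), (S), (NP), (P), (NI), and (EV) are independent on $\V$ for every $n\ge2$.
Each of the following indices satisfies five of them and differs from $\Psi$, so it
violates the one named. The first and the fifth example are taken from \cite{KMT19}.
\begin{itemize}
\item[(E)] The index $2\Psi$.
\item[(S)] The index $\Phi^f$, where $f$ is the incidence vector of one path with word
$\la^n\lb^n$.
\item[(NP)] The index
\begin{equation}\label{eq_Theta}
 \Theta_i(v)=\frac{\bar v(*,\dots,*)}{n}
 +\sum_{i\in S\subseteq N}p_s\bigl[\bar v(\one_S,*)-\bar v(\one_{S\setminus\{i\}},*)\bigr],
\end{equation}
which gives $\frac1{2n}$ to player~2 in the game $x_1$.
\item[(P)] The index $(h(\Psi_i(v)))_{i\in N}$, where $h\ne\mathrm{id}$ is an additive
function on $\mathbb{R}$ with $h(1)=1$, obtained from a Hamel basis. Note that
$\Psi_1(tx_1+(1-t)x_2)=t$ for $t\in[0,1]$.
\item[(NI)] The index $\Psi(v^2)$, which gives $\frac{13}{30}$ to player~1 in the game
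$x_1x_2^2$.
\item[(EV)] The index $\Psi^{(\la\lb)^n}$.
\end{itemize}

\subsection{Comparison with the earlier axioms}\label{subsec_compare}

\begin{proposition}\label{prop_compare}
Let $n\ge2$.
\begin{enumerate}
\item[(1)] An index on $\V$ with (AC) is bounded and satisfies (NI) and (PI).
\item[(2)] An index on $\Vs$ with (HIS) is bounded and satisfies (NI), (PI), and (ES).
\item[(3)] Neither converse holds, even for indices with (E), (S), and (P).
\end{enumerate}
Consequently, (K1) and (K2) are special cases of Theorem~\ref{thm_psi}.
\end{proposition}
\begin{proof}
(1) The numbers $C(v,S)$ lie in $[0,1]$ and are linear in the means of $v$ over
non-polarized faces. Every affine function of them has the three properties.

(2) Let $v$ be a step game. Order its cells other than $\{\zero\}$ and $\{\one\}$ by
decreasing coordinate sum of their centers. Starting from $u_\one$, raise the value on one
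cell after the other from $0$ to that of $v$, skipping cells on which $v=0$. Each
intermediate function is $v$ times the indicator function of an upward closed set
containing $\one$, so it is a step game. (A similar construction is used in \cite{KMT19}.)

If the cell has full dimension in $F_{(\one_S,*)}$, where $\emptyset\ne S\ne N$, then the
step is a local increment for $S$, and $C(\cdot,S)$ grows by
$\varepsilon\operatorname{vol}(D)$. If it has full dimension in $F_{(\zero_S,*)}$, the
same holds for the reverse step. Every other step is a local increment with a degenerate
box, and changes neither $\Phi$ nor any $C(\cdot,S)$. Summing up, with $S$ ranging over
the nonempty proper subsets of $N$,
\[
 \Phi_i(v)=\Phi_i(u_\one)+\sum_{S\ni i}\lambda(S)C(v,S)-\sum_{S\not\ni i}\gamma(S)C(v,S).
\]
Boundedness, (NI), and (PI) follow as in (1). A change on $F_y$ affects $C(\cdot,S)$ only
if $y=(\one_S,*)$ or $y=(\zero_S,*)$. Then $y_i=y_j$ means that $i$ and $j$ are both in
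$S$ or both outside $S$, which gives (ES).

(3) The index $\Theta$ from (\ref{eq_Theta}) satisfies (E), (S), (P), (NI), (PI), and
(ES). Raise $r$ by $\frac1{4n}$ on the two faces of types $(1,*,\dots,*)$ and
$(0,*,\dots,*)$. No potential influence changes, so (HIS) and (AC) both require the index
to stay the same. But $\Theta_1$ grows by $\frac1{4n^2}$.

Finally, (K2) follows from (1) and the implication (c)$\Rightarrow$(a) for $\G=\V$. Under
the hypotheses of (K1), part (2) and the same implication for $\G=\Vs$ give $\Phi=\Psi$ on
all step games. Both indices satisfy (D), so they agree on all approximable games.
\end{proof}

Part (2) concerns step games only. This cannot be helped, since (HIS) and (D) do not
determine the index on all of $\V$.

\begin{proposition}\label{prop_counter}
For every $n\ge3$ there is an index $\Lambda$ on $\V$ with (E), (NP), (HIS), (D), (P),
(A), and (T) such that $\Lambda(v^\circ)\ne\Psi(v^\circ)$, where $v^\circ$ is the
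indicator function of $\{x_1+2x_2+3x_3\ge\frac92\}$.
\end{proposition}
\begin{proof}
Put $\sigma(t)=\frac34-\frac t2$ for $t\in(\frac14,\frac34)$. The points $(t,\sigma(t))$
form a segment in $(\frac14,\frac34)^2$ on the line $a+2b=\frac32$. For a monotone
function $g(a,b)$ on $[0,1]^2$ let
\[
 [g](t)=\lim_{\delta\downarrow0}\bigl(g(t+\delta,\sigma(t)+\delta)-g(t-\delta,\sigma(t)-\delta)\bigr),
 \qquad J(g)=\int_{1/4}^{3/4}[g](t)\,\mathrm{d}t.
\]
The function $[g]$ is the oscillation of $g$ at the points of the segment. So it is upper
semicontinuous, and the integral exists.

Let $G(b)$ and $H(b)$ be the means of $g(\cdot,b)$ over $[0,\frac14]$ and $[\frac34,1]$.
For small $\delta$ the difference in the limit is at most
$H(\sigma(t)+\delta)-G(\sigma(t)-\delta)$. As $G$ and $H$ are monotone, it follows that
$[g](t)\le H(\sigma(t))-G(\sigma(t))$ for all but countably many $t$. Thus
$0\le J(g)\le2\int_0^1(H-G)$. Using $H(b)\le g(1,b)$, respectively $G(b)\ge g(0,b)$, we
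obtain
\begin{equation}\label{eq_J}
\begin{split}
 J(g)&\le8\int_{[0,1]^2}\bigl(g(1,b)-g(a,b)\bigr)\,\mathrm{d}a\,\mathrm{d}b,\\
 J(g)&\le8\int_{[0,1]^2}\bigl(g(a,b)-g(0,b)\bigr)\,\mathrm{d}a\,\mathrm{d}b.
\end{split}
\end{equation}
The same argument gives both bounds with the roles of the two coordinates exchanged, even
with $4$ in place of $8$.

For a game $v$ and $j\ne k$ put $S=N\setminus\{j,k\}$. Let $g^+(a,b)$ and $g^-(a,b)$ be
the values of $v$ at $x_j=a$, $x_k=b$, and $x_S=\one$, respectively $x_S=\zero$. Define
\[
 J_{jk}(v)=J(g^+)-J(g^-),\qquad
 \Lambda_j(v)=\Psi_j(v)+\frac{p_{n-1}}{16}\sum_{k\ne j}\bigl(J_{jk}(v)-J_{kj}(v)\bigr).
\]
The index $\Lambda$ is linear and anonymous, and the added terms sum to zero over $j$.
This gives (T), (A), and (E).

Apply the first bound in (\ref{eq_J}) to $g^+$ and the second to $g^-$. This yields
$|J_{jk}(v)|\le8\,[C(v,S\cup\{j\})-C(v,S)]$. The exchanged bounds give the same estimate
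for $|J_{kj}(v)|$. The bracket occurs in (\ref{eq_psi}) with weight $p_{n-1}$, once for
each $k\ne j$, and all terms of (\ref{eq_psi}) are nonnegative. Hence
$|\Lambda_j(v)-\Psi_j(v)|\le\Psi_j(v)$, which gives (P) and (NP).

The number $J_{jk}(v)$ depends only on $g^+-g^-=\Delta v(S,\cdot)$, and it does so
linearly. A local increment changes $\Delta v(S,\cdot)$ by a function that is locally
constant outside finitely many axis-parallel lines. These lines meet the segment in
finitely many points, so $J_{jk}$ does not change. By (\ref{eq_psi}), $\Psi$ satisfies
(HIS) with $\lambda(S)=p_s$ and $\gamma(S)=p_{s+1}$, and hence so does $\Lambda$. For the
same reason $J_{jk}$ vanishes on step games. Since $|J_{jk}(u)-J_{jk}(v)|\le2\|u-v\|$, it
vanishes on approximable games too, and (D) follows.

For $v^\circ$, each $g^\pm$ is constant or the indicator function of a half-plane. Its
boundary can contain the segment only if the weight of $k$ is positive and twice that of
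$j$, that is, for $(j,k)=(1,2)$. In that case $g^+$ is the indicator function of
$\{a+2b\ge\frac32\}$ and $g^-=0$. So $J_{12}(v^\circ)=\frac12$ and
$\Lambda_1(v^\circ)=\Psi_1(v^\circ)+p_{n-1}/32$.
\end{proof}

\section{Conclusion and open problems}\label{sec_conclusion}

Potential influences, proportionality to volume, and continuity need not be postulated in
order to characterize $\Psi$. Together with efficiency, symmetry, positivity, and the null
player property, neutrality of increments leaves one choice open: how the two moves of
each player, from rejection to an opinion and from there to approval, are interleaved. The
index $\Psi$ belongs to the one schedule under which the committee is never polarized.

The axiom (NI) still distinguishes the two extreme votes, and it expresses the uniform
distribution through the choice of the relabelings. It also contains the independence of
the initial game. We do not know which indices appear if (NI) is required only for $u=u'$
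and (T) is added. Our proof uses the doubling map, which is not injective, so the case of
bijective relabelings is open as well. Finally, one may ask which voting situations are
better described by some $\Psi^w\ne\Psi$.

\appendix
\section{A working example}

In the roll call for a word $w$, player $j$ changes the outcome of $z^{ij}$ exactly when
$i$ makes her second move before $j$ makes her first. Let $\operatorname{inv}(w)$ count
the pairs of positions in $w$ in which a letter $\lb$ precedes a letter $\la$. Each such
pair is occupied by a uniformly distributed ordered pair of distinct players, so
$\Psi^w_j(z^{ij})=\operatorname{inv}(w)/(n(n-1))$. Equation~(\ref{eq_beta}) then gives the
power of player~1 in $x_1x_2^2$.

Now let $n=3$. In the game $u_{(1,*,*)}$, player~1 changes the outcome exactly when her
second move comes after the last letter $\la$. The five vertices of the polytope take the
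following values.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c|c}
 w&\operatorname{inv}(w)&\Psi^w_2(z^{12})&\Psi^w_1(x_1x_2^2)&\Psi^w_1(u_{(1,*,*)})\\\hline
 \mathsf{aaabbb}&0&0&5/12&1\\
 \mathsf{aababb}&1&1/6&4/9&2/3\\
 \mathsf{aabbab}&2&1/3&17/36&1/3\\
 \mathsf{abaabb}&2&1/3&17/36&2/3\\
 \mathsf{ababab}&3&1/2&1/2&1/3
\end{array}
\]
The first row is $\Psi$. The last row is the Shapley value of the game restricted to
yes-no votes. Comparing orbits shows
$\Psi^{\mathsf{aababb}}+\Psi^{\mathsf{ababab}}=\Psi^{\mathsf{aabbab}}+\Psi^{\mathsf{abaabb}}$.
So the weights in Theorem~\ref{thm_family} need not be unique, although the flow is.

\end{document}
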